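\documentclass{amsart}

\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Cl}{Cl}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\PGL}{PGL}
\DeclareMathOperator{\SU}{SU}
\DeclareMathOperator{\Symp}{Sp}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Mat}{Mat}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}

\title[The Gilbert--Varshamov characterization]{A Direct Proof of the Gilbert--Varshamov Characterization for Finite Groups}
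\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Best and Lubotzky showed that a family of nontrivial finite groups admits
good random codes exactly when it has uniform polynomial maximal-subgroup
growth. The hard implication comes from a quantitative form of the
Mann--Shalev theorem, which rests on the structure theory of maximal
subgroups of simple groups. We prove the full characterization without that
theory and without quoting any count of maximal subgroups. We still use the
classification of finite simple groups, together with standard facts about
the groups on its list. We also give a one-paragraph proof that a random
linear-size sample of the universal Hadamard code fails, with high
probability, to generate the free group.
\end{abstract}
\maketitle

\section{Introduction}

A linear code of length $k$ and dimension $r$ over $\bbF_p$ is given by $k$
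vectors spanning $\bbF_p^r$, the columns of a generator matrix. Its normalized
distance is at least $\delta$ exactly when no hyperplane contains more than
$(1-\delta)k$ columns. For $\delta<1-1/p$, the Gilbert--Varshamov bound shows
that random columns are likely to work once $k$ is a large enough multiple
of $r$. Chapman, Dinur and Lubotzky \cite{CDL} replaced $\bbF_p^r$ by a
finitely generated group and hyperplanes by proper subgroups. Best and
Lubotzky \cite{BL} then asked when a random choice still works. We use their
terminology, and write $\rk(G)$ for the least number of generators of $G$.

\begin{definition}[GV family]
The \emph{detection probability} of a tuple $\mathcal A=(g_1,\ldots,g_k)$ in
a nontrivial group $G$ is
\[
\delta(\mathcal A;G):=\min_{H\lneq G}\frac{\#\{j:g_j\notin H\}}{k}.
\]
Let $\cG=(G_i)_{i\geq1}$ be nontrivial finite groups, let
$0<\delta,\rho<1$, and let $\mathcal A_i$ consist of
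$\lceil\rk(G_i)/\rho\rceil$ independent uniform elements of $G_i$. The
family is \emph{$(\delta,\rho)$-GV} if
$\liminf_i\bbP[\delta(\mathcal A_i;G_i)\geq\delta]>0$.
\end{definition}

The paper \cite{BL} has a negative result for free groups and a
characterization for finite groups. We reprove both, the second being our
main concern.

\subsection{Random universal codes}

In the free group $F_k=\langle x_1,\ldots,x_k\rangle$, the \emph{universal
Hadamard code} $\mathcal H_k$ is the set of the $2^k$ words
$x_{i_1}\cdots x_{i_t}$ with $i_1<\cdots<i_t$.

\begin{theorem}[Best--Lubotzky]
\label{thm:hadamard}
Fix $C>1$, and let $\mathcal A$ consist of $\lceil Ck\rceil$ independent
uniform elements of $\mathcal H_k$. With probability tending to $1$ as
$k\to\infty$, the tuple $\mathcal A$ freely generates a proper subgroup of
$F_k$, and so $\delta(\mathcal A;F_k)=0$.
\end{theorem}

The proof in \cite{BL} estimates word lengths and common prefixes and then
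uses Nielsen reduction. We cut the alphabet in half, which leaves only a
birthday estimate.

\subsection{Random codes in finite groups}

Let $m_n(G)$ count the maximal subgroups of index $n$ in $G$. The family
$\cG$ has \emph{uniform polynomial maximal-subgroup growth} (uniform PMSG) if
some $A\geq0$ satisfies $m_n(G_i)\leq n^{A\rk(G_i)}$ for all large $i$ and
all $n\geq2$. Let $q(G)$ be the least index of a proper subgroup of $G$, put
$q_\cG:=\liminf_i q(G_i)$, and read $1/\infty$ as $0$.

\begin{theorem}[GV characterization; Best--Lubotzky]
\label{thm:main}
For a family $\cG$ of nontrivial finite groups, the following are equivalent.
\begin{enumerate}
\item $\cG$ is $(\delta,\rho)$-GV for some $0<\delta,\rho<1$.
\item $\cG$ has uniform PMSG.
\item Whenever $0<\delta<1-1/q_\cG$, the family is $(\delta,\rho)$-GV for
some $0<\rho<1$.
\end{enumerate}
\end{theorem}

The depth lies in $(1)\Rightarrow(2)$. Already for bounded ranks, it contains
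the theorem of Mann and Shalev \cite{MS} that a positively finitely generated
profinite group has polynomial maximal-subgroup growth. In \cite{BL} the
implication is deduced from \cite[Lemma~2.1]{LM}, a refinement of an
inequality of Lubotzky \cite{Lub}. These inequalities rest on a polynomial
bound for the number of core-free maximal subgroups of index $n$; see
\cite{MS}, Pyber's bound in \cite[Theorem~1.3]{Lub}, and \cite{LPS}. That
bound in turn draws on the description of the maximal subgroups of simple
groups: Aschbacher's theorem \cite{Asch}, order bounds for irreducible
subgroups \cite{Lie}, and their counterparts for alternating and exceptional
groups.

We replace this whole chain by a direct proof of the following inequality.
Here $P_G(k)$ is the probability that $k$ independent uniform elements
generate $G$.

\begin{theorem}
\label{thm:inequality}
There is an absolute constant $b$ such that, for every finite group $G$,
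every $n\geq2$ and every $k\geq1$ with $P_G(k)>0$,
\[
m_n(G)\leq n^{k+\rk(G)+b}\,\ln\frac1{P_G(k)}.
\]
\end{theorem}

Since Theorem~\ref{thm:main} tolerates any constant $b$, we can count maximal
subgroups without classifying them. In an almost simple group, the relevant
subgroups are normalizers of subgroups generated by an elementary abelian
group and two more elements. This leads to a count polynomial in the order of
the group, which suffices unless the index is very small. In a classical
group, a pigeonhole argument with commutators shows that a subgroup of very
small index fixes a pair of subspaces. Exceptional groups need no separate
treatment.

Our text is longer than the deduction printed in \cite{BL}, because it proves
the step that is quoted there. The saving is in the theory behind that step.
The classification of finite simple groups remains an input, and the other
facts about simple groups that we use are listed in
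Section~\ref{sec:prelim}. Our exponent is much worse than the known ones, and
we do not recover the sharp upper bounds on the rate that \cite{BL} gives in
separate theorems.

Several ideas are borrowed. Counting subgroups through generators of a simple
socle is familiar from work on random generation beginning with \cite{KLu}.
The commutator argument is modelled on Bochert's
\cite[Section~3.3]{DM}. Much sharper results on large subgroups of classical
groups are in \cite{Kan,Lie}, and \cite{Eva} has an infinite-dimensional
analogue. Lemma~\ref{lem:supplements} is a crude form of the standard
reduction to almost simple groups \cite{AS,MS}. Working along a chief series
goes back to Gasch\"utz \cite{Gas}; see also \cite{Lub,BEJ}. The union bound
for $(2)\Rightarrow(3)$ is that of \cite{Mann,BL}.

Section~\ref{sec:universal} proves Theorem~\ref{thm:hadamard}.
Section~\ref{sec:simple} treats almost simple groups, and
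Section~\ref{sec:finite} proves Theorems~\ref{thm:inequality}
and~\ref{thm:main}.

\section{Preliminaries}
\label{sec:prelim}

All implied constants are absolute. We use the following facts.

\begin{enumerate}[(F1)]
\item With finitely many exceptions, a nonabelian finite simple group $T$ is
alternating or of Lie type. It is always generated by two elements
\cite{St,AG}, so $|\Aut(T)|\leq|T|^2$.

\item (Bochert \cite[Theorem~3.3B]{DM}.) A primitive subgroup of $S_m$ not
containing $A_m$ has index at least $\lfloor(m+1)/2\rfloor!$.

\item Let $T$ be simple of Lie type, of rank $\ell$ and characteristic $p$.
\begin{enumerate}[(a)]
\item $T$ embeds in some $\PGL_d(q)$, with $q$ a power of $p$ and
$q^{d^2}\leq|T|^{O(1)}$. One may take the natural module for a classical
group and the adjoint module otherwise.
\item If $T$ has a proper subgroup of index $n$, then $|T|\leq n^{O(\ell)}$.
This is a weak form of the lower bounds on character degrees in \cite{LS}.
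\item (Borel--Tits \cite[Section~3.1]{GLS}.) If $P\neq1$ and
$P=O_p(N_T(P))$, then $N_T(P)$ is parabolic. There are at most $2^\ell$
conjugacy classes of parabolic subgroups.
\end{enumerate}

\item (Scott's lemma \cite[Theorem~4.16]{PS}.) A subdirect product of
nonabelian finite simple groups is a direct product of full diagonal
subgroups, one for each part of a partition of the factors.
\end{enumerate}

We next fix notation for classical groups. Let $V$ have dimension $d>8$ over
$\bbF=\bbF_q$. We write $\Cl(V)$ either for $\SL(V)$ (the \emph{linear
case}), or for one of $\SU(V)$, $\Omega(V)$, and $\Symp(V)$ with $q$ odd (the
\emph{form case}). For even $q$ we view $\Symp_{2m}(q)$ as
$\Omega_{2m+1}(q)$. A nonzero vector $u$ is \emph{singular} if the form (the
quadratic form, for $\Omega$) vanishes on $\bbF u$. In the linear case every
nonzero vector counts as singular. Put $V^\sharp:=V^*$ in the linear case and
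$V^\sharp:=V$ in the form case, so that a singular vector $u$ defines a
hyperplane $u^\perp$ of $V^\sharp$.

A \emph{splitting} is a pair $(V',U)$ with $V=V'\oplus U$. In the form case we
also require that $V'$ be an orthogonal sum of hyperbolic planes and that
$U=(V')^\perp$. A splitting embeds $\Cl(V')$ in $\Cl(V)$, acting trivially on
$U$, and gives a decomposition $V^\sharp=(V')^\sharp\oplus U^\sharp$. The
following facts are standard; see \cite{Tay}, \cite[Chapter~2]{KL} and
\cite[Chapter~2]{GLS}.

\begin{enumerate}[(C1)]
\item The singular vectors span $V$ and form one orbit of $\Cl(V)$. The
unipotent radicals of two opposite proper parabolic subgroups generate
$\Cl(V)$.

\item The automorphism group of the simple quotient of $\Cl(V)$ is the
projective group of semilinear similarities, extended in the linear case by
the inverse transpose. It acts on pairs of subspaces, the inverse transpose
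acting by $(Y,U)\mapsto(U^\perp,Y^\perp)$ for the standard dot product. It
permutes the splittings and the images of their groups $\Cl(V')$ compatibly.

\item Let $u$ be singular. In the linear case put
$Q_u:=\{1+uy:y\in u^\perp\}$ and $\pi_u(1+uy):=y$. In the form case let $Q_u$
be the unipotent radical of the stabilizer of $\bbF u$, and define
$\pi_u:Q_u\to u^\perp/\bbF u$ by $\pi_u(g):=gu'-u'$, for any $u'$ with
$(u',u)=1$. In both cases $\pi_u$ is a surjective homomorphism whose kernel
lies in $[Q_u,Q_u]$. As $Q_u$ is nilpotent, no proper subgroup of $Q_u$ has
full image.
\end{enumerate}

\section{Random Universal Codes}
\label{sec:universal}

\begin{proof}[Proof of Theorem~\ref{thm:hadamard}]
Put $N:=\lceil Ck\rceil$ and $h:=\lfloor k/2\rfloor$. Write $F_k=L*R$ with
$L=\langle x_1,\ldots,x_h\rangle$ and $R=\langle x_{h+1},\ldots,x_k\rangle$.
The sampled words factor as $u_i=a_ib_i$, where $a_i\in L$ and $b_i\in R$ are
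uniform on sets of size at least $2^h$. With probability at least
$1-N(N+1)2^{-h}$, neither of the lists $1,a_1,\ldots,a_N$ and
$1,b_1,\ldots,b_N$ has a repetition. Assume this, and expand a nonempty
reduced word in the $u_i$. Two adjacent syllables from the same free factor
occur only as $b_ib_j^{-1}$ or $a_i^{-1}a_j$ with $i\neq j$, and these
products are nontrivial. The normal form of the word in $L*R$ therefore has
at least two syllables, so the word is neither $1$ nor $x_1$.
\end{proof}

\section{Maximal Subgroups of Almost Simple Groups}
\label{sec:simple}

In this section $T$ is a nonabelian finite simple group and
$T\leq X\leq\Aut(T)$. Let $\cM_n(X)$ be the set of maximal subgroups $M$ of
index $n$ in $X$ with $1\neq M\cap T\neq T$. For such $M$ we have
$[T:M\cap T]=n$. Also $M=N_X(K)$ for every nontrivial normal subgroup $K$ of
$M$ contained in $T$, so any such $K$ determines $M$.

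\begin{proposition}
\label{prop:simple}
There is an absolute constant $c$ such that $|\cM_n(X)|\leq n^c$.
\end{proposition}

We first bound the count in terms of $|T|$, using the following observation.

\begin{lemma}
\label{lem:generation}
Let $K=K_1\times\cdots\times K_t$ be a product of isomorphic finite simple
groups, and let $p_0$ be a prime dividing $|K|$. Then $K=\langle E,x,y\rangle$
for some $x,y\in K$ and some elementary abelian subgroup $E$ of order
$p_0^t$.
\end{lemma}

\begin{proof}
Write $K_i=\langle x_i,y_i\rangle$ and choose $z_i\in K_i$ of order $p_0$.
Put $x:=\prod x_i$, $y:=\prod y_i$ and $E:=\langle z_1,\ldots,z_t\rangle$.
The conjugates of $z_i$ under $\langle x,y\rangle$ form its whole conjugacy
class in $K_i$, so they generate $K_i$.
\end{proof}

\begin{lemma}[Alternating groups]
\label{lem:alternating}
If $T=A_m$ with $m\geq7$, then $|\cM_n(X)|\leq n^{O(1)}$.
\end{lemma}

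\begin{proof}
Here $X\leq S_m$, and we may assume $n\geq m$. An intransitive or imprimitive
$M\in\cM_n(X)$ is the stabilizer of a subset, or of a partition into equal
parts, whose orbit has length $n$. These objects fall into at most $2m$
orbits, so there are at most $2mn$ such $M$.

Suppose that $M$ is primitive. Then $m^m\leq n^{O(1)}$ by (F2). A minimal
normal subgroup $K\leq T$ of $M$ is transitive, and is a product of $t$
isomorphic simple groups. Choose a minimal set of these factors with
transitive product. Adjoining them one at a time at least doubles the orbit
length at each step, so there are at most $\log_2m$ of them. The product of
the other factors centralizes a transitive group, and so has order at most
$m$. Hence $t\leq2\log_2m$.

Write $K=\langle E,x,y\rangle$ as in Lemma~\ref{lem:generation}. The group
$E$ lies in the direct product of the regular elementary abelian groups that
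it induces on its orbits. This product has order at most $2^m$, and the orbit
lengths determine it up to conjugacy in $S_m$. So there are at most
$2^m\cdot m!\cdot(2^m)^{2\log_2m}$ choices for $E$, and $m^{O(m)}$ for $K$.
\end{proof}

\begin{lemma}[Groups of Lie type]
\label{lem:lie}
If $T$ is of Lie type, then $|\cM_n(X)|\leq|T|^{O(1)}$.
\end{lemma}

\begin{proof}
Use the notation of (F3), and let $K\leq T$ be a minimal normal subgroup of
$M\in\cM_n(X)$. If $K$ is a $p$-group, then $P:=O_p(M\cap T)$ is nontrivial
and $N_T(P)=M\cap T$. Thus $M\cap T$ is parabolic, which leaves at most
$2^\ell|T|\leq|T|^2$ choices. Otherwise $K=\langle E,x,y\rangle$ with $E$ an
elementary abelian $p_0$-group and $p_0\neq p$. It suffices to show that
$\PGL_d(q)$ has at most $q^{6d^2}$ such subgroups $E$.

Commutators of lifts to $\GL_d(q)$ are scalars of order dividing $p_0$, and
define an alternating form on $E$. Every alternating space is a sum of two
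totally isotropic subspaces. Hence $E$ is generated by the images of two
abelian $p'$-subgroups of $\GL_d(q)$. By Maschke's theorem and Schur's lemma,
each of these is conjugate into a torus $\prod_i\bbF_{q^{d_i}}^\times$, one
torus being fixed for each partition $d=\sum d_i$. Such a torus has order less
than $q^d$, and its subgroups are generated by $d$ elements. So $\GL_d(q)$
has at most $2^d\cdot q^{d^2}\cdot q^{d^2}\leq q^{3d^2}$ abelian
$p'$-subgroups, as required.
\end{proof}

It remains to handle subgroups of small index in classical groups. Let $m$ be
$d$ in the linear case and the Witt index in the form case. Put
$e:=\lfloor m/3\rfloor$, so that $d\leq2m+2\leq6e+6$. In the next two lemmas,
\begin{equation}
\label{eq:small}
H\leq\Cl(V),\qquad [\Cl(V):H]\leq q^{se},\qquad
s\text{ is an integer with }1\leq s\leq e/100,
\end{equation}
and $\cS$ is the set of splittings $(V',U)$ with $\dim U\leq54s$ and
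$\Cl(V')\leq H$.

\begin{lemma}[A large classical subgroup]
\label{lem:large}
The set $\cS$ is nonempty.
\end{lemma}

\begin{proof}
\emph{The linear case.} We find a splitting with $\SL(V')\leq H$ and
$\dim V'\geq3e-24s$. Take three disjoint coordinate blocks $V_1,V_2,V_3$ of
dimension $e$. For $i\neq j$, the additive group
\[
L_{ij}:=\{\alpha\in\Hom(V_j,V_i):1+\alpha\in H\}
\]
has index at most $q^{se}$. Let $\{i,j,k\}=\{1,2,3\}$. The identity
$[1+\alpha,1+\beta]=1+\alpha\beta$ gives $L_{ij}L_{jk}\subseteq L_{ik}$.

For $1\leq h\leq e$, let $A(h)\leq V_i$ consist of the $h$th columns of those
$\alpha\in L_{ij}$ whose earlier columns vanish. Let $B(h)\leq V_k^*$ consist
of the $h$th rows of those $\beta\in L_{jk}$ whose later rows vanish. For such
matrices, $\alpha\beta$ is the product of that column and that row. Moreover
$\prod_h|A(h)|=|L_{ij}|$ and $\prod_h|B(h)|=|L_{jk}|$, so
$|A(h)||B(h)|\geq q^{2e-2s}$ for some $h$. Thus, for all $i\neq k$, there are
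additive subgroups $A_{ik}\leq V_i$ and $B_{ik}\leq V_k^*$ of index at most
$q^{2s}$ with $A_{ik}B_{ik}\subseteq L_{ik}$.

A second multiplication replaces these subgroups by subspaces. The scalars
$yx'$, with $y\in B_{ij}$ and $x'\in A_{jk}$, generate $\bbF$ additively.
Otherwise a nontrivial additive character would be trivial on all of them,
forcing $q^{2e-4s}\leq|B_{ij}||A_{jk}|\leq q^e$. Since
$(xy)(x'y')=(yx')\,xy'$, the group $L_{ik}$ contains $xy'$ for all $x$ in the
linear span $\bbF A_{ij}$ and all $y'\in\bbF B_{jk}$.

The subspaces $\bigcap_{j\neq i}\bbF A_{ij}\leq V_i$ and
$\bigcap_{j\neq i}\bbF B_{ji}\leq V_i^*$ have codimension at most $4s$, so the
pairing between them has rank at least $e-8s$. Choose dual systems in them,
for each $i$. We obtain at least $3e-24s$ pairs $(x_\mu,y_\mu)$, with
$y_\mu x_\mu=1$ and $y_\mu x_\nu=0$ for $\mu\neq\nu$, such that
$1+\lambda x_\mu y_\nu\in H$ whenever $\lambda\in\bbF$ and $\mu,\nu$ come from
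different blocks. Commutators give the same for all $\mu\neq\nu$. These
elements generate $\SL(V')$ for the splitting $V'=\sum\bbF x_\mu$,
$U=\bigcap\ker y_\mu$.

\emph{The form case.} Choose totally singular subspaces $W,W^*$ of dimension
$m$ in duality. Apply the linear case to $H\cap\SL(W)$, where $\SL(W)$ acts
dually on $W^*$ and trivially on $(W\oplus W^*)^\perp$. We get $\SL(W')\leq H$
with $m':=\dim W'\geq3e-24s\geq2e$. Let $W''\leq W^*$ be the annihilator of
the complement of $W'$ so obtained, and put $V':=W'\oplus W''$. Then
$\dim(V')^\perp\leq48s+6\leq54s$.

In a hyperbolic basis, the unipotent radical of the stabilizer of $W'$ in
$\Cl(V')$ is the image of the homomorphism
\[
\tau:\Mat_{m'}(\bbF)\to\Cl(V'),\qquad
\tau(C):=\begin{pmatrix}1&C\pm C^*\\0&1\end{pmatrix}.
\]
Here $C^*$ is the transpose (conjugated in the unitary case), and the sign is
$+$ for symplectic groups and $-$ otherwise. The additive group
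$J:=\tau^{-1}(H)$ has index less than $q^{e^2}$, and is invariant under
$C\mapsto gCg^*$ for $g\in\SL(W')$. So it meets nontrivially the copy of
$\Mat_e(\bbF)$ supported on rows $1,\ldots,e$ and columns $e+1,\ldots,2e$.
The intersection is stable under left and right multiplication by
$\SL_e(\bbF)$, which spans $\Mat_e(\bbF)$ additively. It is therefore a
nonzero ideal, and hence the whole copy. Applying $\SL(W')$, we see that $J$
contains $uv^*$ for all linearly independent $u,v$. These matrices span
$\Mat_{m'}(\bbF)$ additively, so $H$ contains the unipotent radical. The same
argument applies to the opposite radical, attached to $W''$, and (C1) gives
$\Cl(V')\leq H$.
\end{proof}

The splittings in $\cS$ now provide a pair of subspaces canonically attached
to $H$.

\begin{lemma}[An invariant pair]
\label{lem:pair}
Put $Y:=\sum V'$ and $Y_0:=\bigcap U$, where $(V',U)$ runs over $\cS$. If
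$\Cl(V)$ fixes the pair $(Y,Y_0)$, then $H=\Cl(V)$.
\end{lemma}

\begin{proof}
For singular $u$, let $Z_u\leq u^\perp$ be the additive group
$\pi_u(H\cap Q_u)$, pulled back to $u^\perp$ in the form case. Then
$Z_{gu}=gZ_u$ for $g\in H$. For $\lambda\in\bbF^\times$ we have
$Z_{\lambda u}=\lambda^{-1}Z_u$, with $\lambda^{-1}$ conjugated in the unitary
case.

Fix $(V',U)\in\cS$, and let $u\in V'$ be singular. By (C3) for $V'$, the
group $Z_u$ contains $u^\perp\cap(V')^\sharp$. Hence
\[
Z_u=\bigl(u^\perp\cap(V')^\sharp\bigr)\oplus U_1,
\qquad U_1:=Z_u\cap U^\sharp .
\]
The group $\Cl(V')$ is transitive on these vectors $u$ and trivial on
$U^\sharp$, so $U_1$ does not depend on $u$. Replacing $u$ by $\lambda u$ then
shows that $U_1$ is a subspace. Thus the subspace $Z:=(V')^\sharp\oplus U_1$
satisfies $Z_u=Z\cap u^\perp$ for all singular $u\in V'$.

If $u,w\in V'$ are singular and linearly independent, then $Z_u$ and $Z_w$ are
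distinct hyperplanes of $Z$, so $Z=Z_u+Z_w$. The spaces $V'$ of any two
members of $\cS$ share such vectors $u,w$. Indeed, their intersection meets a
totally singular $m$-space in dimension at least $m-108s\geq2$. So $Z$ is the
same for all members of $\cS$, and contains every $(V')^\sharp$.

Now suppose that $\Cl(V)$ fixes $(Y,Y_0)$. By (C1) we have $Y=V$, and in the
linear case also $Y_0=0$. So the spaces $(V')^\sharp$ span $V^\sharp$, and
$Z=V^\sharp$. By (C3), $H$ contains $Q_u$ for every singular $u$ in every
$V'$. In the form case, two nonorthogonal such vectors give opposite unipotent
radicals. In the linear case, such vectors include a basis of $V$, and $H$
contains all elementary matrices in that basis. Either way $H=\Cl(V)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:simple}]
Assume that $\cM_n(X)$ is nonempty. As $n\geq2$, finitely many groups $T$ can
be absorbed into $c$. By (F1) and Lemmas~\ref{lem:alternating}
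and~\ref{lem:lie}, we may assume that $T$ is of Lie type and $|T|>n^{c_0}$,
for a large absolute constant $c_0$. By (F3)(b) the rank is then large, so $T$
is the simple quotient of some $\Cl(V)$ with $e\geq200$. Put
$s:=\lceil(\log_qn)/e\rceil$. Since $n^{c_0}<q^{d^2}$ and $d\leq12e$, we have
$s\leq144e/c_0+1\leq e/100$.

For $M\in\cM_n(X)$, the preimage $H$ of $M\cap T$ is a proper subgroup of
$\Cl(V)$ satisfying \eqref{eq:small}. By (C2), $M$ permutes $\cS$ and so fixes
$(Y,Y_0)$. By Lemma~\ref{lem:pair}, $T$ does not. Maximality shows that $M$ is
the full stabilizer of this pair in $X$. By Lemma~\ref{lem:large}, both
$\dim V/Y$ and $\dim Y_0$ are at most $54s$. Hence
\[
|\cM_n(X)|\leq q^{108sd}\leq(nq^e)^{O(1)}.
\]
Finally, (F3)(a) and (b) give $q^{d^2}\leq n^{O(d)}$, so $q^e\leq n^{O(1)}$.
\end{proof}

\section{Random Codes in Finite Groups}
\label{sec:finite}

We pass to an arbitrary finite group one chief factor at a time.

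\begin{lemma}
\label{lem:supplements}
There is an absolute constant $b\geq0$ with the following property. If $N$ is
a minimal normal subgroup of a finite $r$-generated group $G$, then at most
$n^{r+b}$ maximal subgroups of index $n$ in $G$ fail to contain $N$.
\end{lemma}

\begin{proof}
Let $M$ be such a subgroup and put $D:=M\cap N$. Then $G=MN$ and $[N:D]=n$.
If $D=1$, then $M$ is generated by its lifts of $r$ fixed generators of $G/N$.
This gives at most $|N|^r=n^r$ choices.

Suppose that $D\neq1$. Then $D$ is not normal in $G$, so $M=N_G(D)$ and $N$ is
nonabelian. Write $N=T_1\times\cdots\times T_t$, with $M$ permuting the simple
factors transitively. Maximality of $M$ makes $D$ maximal among the proper
$M$-invariant subgroups of $N$. Let $R_i$ be the projection of $D$ to $T_i$.

If $R_i=T_i$ for all $i$, apply (F4). The resulting partition is
$G$-invariant, so it is determined by the part containing $T_1$, and all parts
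have the same size, at least $2$. Hence $|N|\leq n^2$, and there are at most
$2^t|\Aut(T_1)|^t\leq|N|^3\leq n^6$ choices for $D$.

Otherwise $D=\prod R_i$, with $R_i\neq1$ of index $n_0:=n^{1/t}$ in $T_i$.
Each $R_i$ is maximal among the proper $N_M(T_i)$-invariant subgroups of
$T_i$, since the $M$-conjugates of a larger one would generate a proper
$M$-invariant subgroup of $N$ larger than $D$. Let $X_i$ and $M_i$ be the
images of $N_G(T_i)$ and $N_M(T_i)$ in $\Aut(T_i)$. Then $X_i=M_iT_i$, and
$M_i\neq X_i$ because $M_i$ normalizes $R_i$. A maximal subgroup of $X_i$
containing $M_i$ therefore meets $T_i$ in exactly $R_i$, and belongs to
$\cM_{n_0}(X_i)$. By Proposition~\ref{prop:simple} there are at most $n_0^c$
choices for each $R_i$, and so at most $n^c$ for $D$.

The total is at most $n^r+n^6+n^c$.
\end{proof}

Maximal subgroups attached to different chief factors impose independent
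conditions on a random tuple. This limits the number of chief factors that
can contribute.

\begin{proof}[Proof of Theorem~\ref{thm:inequality}]
Fix a chief series $G=N_0>N_1>\cdots>N_l=1$. The \emph{level} of a maximal
subgroup $M$ is the least $j$ with $N_j\leq M$. By
Lemma~\ref{lem:supplements} for $G/N_j$, each level has at most
$n^{\rk(G)+b}$ maximal subgroups of index $n$. Suppose that exactly $w$ levels
have at least one, and choose representatives $M_1,\ldots,M_w$ in increasing
order of level.

Take $k$ independent uniform elements of $G$, and let $j$ be the level of
$M_h$. Their images in $G/N_{j-1}$ determine which of $M_1,\ldots,M_{h-1}$
contain them all. Since $M_hN_{j-1}=G$, the subgroup $M_h$ contains a fraction
$1/n$ of every coset of $N_{j-1}$. Given these images, the $k$ elements
therefore all lie in $M_h$ with probability $n^{-k}$. It follows that
\[
P_G(k)\leq(1-n^{-k})^w\leq\exp(-wn^{-k}),
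\]
and so $w\leq n^k\ln(1/P_G(k))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $r_i:=\rk(G_i)\geq1$ and $k_i:=\lceil r_i/\rho\rceil$.

$(1)\Rightarrow(2)$. A tuple with positive detection probability generates
the group. So there is $0<\lambda<1$ with $P_{G_i}(k_i)\geq\lambda$ for all
large $i$. As $\ln(1/\lambda)\leq n^{\log_2(1/\lambda)}$ for $n\geq2$,
Theorem~\ref{thm:inequality} gives $m_n(G_i)\leq n^{Ar_i}$ with
$A:=1/\rho+2+b+\log_2(1/\lambda)$.

$(2)\Rightarrow(3)$. Let $A$ be the exponent in uniform PMSG, and let
$0<\delta<1-1/q_\cG$. Choose an integer $q\geq2$ such that
$\gamma:=1-\delta-1/q>0$ and $q(G_i)\geq q$ for all large $i$. Consider the
probability that a given subgroup of index $n\geq q$ contains more than
$(1-\delta)k$ of $k$ independent uniform elements. It is at most
$\exp(-2\gamma^2k)$ by Hoeffding's inequality, and at most
$2^kn^{-(1-\delta)k}$ by a union bound over subsets of the sample. Use the
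first estimate for $n<n_1:=4^{1/(1-\delta)}$ and the second for $n\geq n_1$.
In both cases the probability is at most $n^{-ak}$, where
\[
a:=\min\left\{\frac{2\gamma^2}{\ln n_1},\ \frac{1-\delta}2\right\}.
\]
Take $\rho:=a/(A+2)$. Every proper subgroup lies in a maximal one, so for all
large $i$,
\[
\bbP[\delta(\mathcal A_i;G_i)<\delta]
\leq\sum_{n\geq q}n^{Ar_i-ak_i}
\leq\sum_{n\geq2}n^{-2}=\frac{\pi^2}6-1<1.
\]
Thus $\cG$ is $(\delta,\rho)$-GV.

$(3)\Rightarrow(1)$. The interval in (3) is nonempty because $q_\cG\geq2$.
\end{proof}

\end{document}
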